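# Type II Error Exponents of $M$-Split Classifier Two-Sample Tests

Claude

*Autonomous unpublished manuscript*

**Abstract.** The e-value classifier two-sample test (E-C2ST) of Pandeva, Bakker, Naesseth and Forré cuts the data into $M$ batches and scores each batch with a classifier trained on the earlier ones. We study how fast its type II error can decay under the best possible learner. We assume paired samples and take the worst case over mutually absolutely continuous alternatives with a given distribution of the pointwise Bayes error. Let $a_0=1$ and $a_m=a_{m-1}+1/a_{m-1}$. For all batch sizes, the error exponent per observation is at most $\log(a_M/2)$, however well separated the populations are. This value is attained in the limit of vanishing Bayes error. For one train–test split it equals $\log(5/4)$, and the optimal training fraction is $3/5$. For equal batches and any signal strength, the best exponent lies between those of an unrestricted test whose labels are flipped with probabilities $1/(2M)$ and $1/(8M)$. The impossibility results hold for all one-sided tests based on sums of held-out scores, and the guarantees are achieved by E-C2ST with explicit learners.

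## 1 Introduction

We observe $n$ independent pairs $(X_i^0,X_i^1)\sim P_0\otimes P_1$ and want to decide between
$$H_0:\ P_0=P_1\qquad\text{and}\qquad H_A:\ P_0\ne P_1 .$$
At a fixed level and a fixed alternative, the smallest achievable type II error is $e^{-2nB+o(n)}$, where
$$B=-\log\int\sqrt{p_0p_1}$$
is the Bhattacharyya distance. No knowledge of the alternative is needed to reach this rate (Zhu et al., 2021).

A classifier two-sample test learns a score on one part of the data and evaluates it on another. Pandeva et al. (2024) repeat this step over $M$ batches and multiply the resulting e-values. Their experiments show that several batches give more power than a single split, and they leave the theoretical trade-off between batch size and computation as an open direction. We study this trade-off through the type II error exponent: how much of $B$ can be kept with $M-1$ rounds of training?

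**Related work.** Pandeva et al. (2024, Section 3.1 and Appendix B) bound the type II error conditionally on the training data using Sanov's theorem. They do not obtain an unconditional rate, which must account for rare, misleading training samples. Forré (2026) shows that e-power and the Chernoff–Stein exponent are different objectives, and studies flattened likelihood ratios for a given alternative.

Closest to our positive results is Ramdas (2026). He constructs two-sample e-processes with optimal growth on every standard Borel space, and obtains the optimal type II exponent for his construction on finite alphabets. His predictors are updated after every pair. Optimal exponents without sample splitting go back to Gutman (1989) on finite alphabets, and Zhu et al. (2021) attain them with kernel tests.

Other work measures the cost of splitting by local or high-dimensional power (Kim et al., 2021; Strieder and Drton, 2022), or by minimax sample complexity (Gerber et al., 2023). To our knowledge, the dependence of the optimal error exponent on the number of training rounds has not been determined before.

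**Contributions.** We consider one-sided tests based on sums of held-out scores. We measure them by their worst exponent among mutually absolutely continuous pairs with a given distribution of the pointwise Bayes error.

1. We find the exact ceiling on the exponent for every choice of batch sizes (Theorem 3.1). Its maximum is $\log(a_M/2)\approx\frac12\log(M/2)$, whereas $B$ can be arbitrarily large.
2. When the likelihood ratio is uniformly close to one, the attainable fraction of $B$ tends to one minus the relative size of the largest batch (Theorem 3.2).
3. For equal batches and every signal strength, splitting costs as much as label noise of order $1/M$, with constants matching within a factor of four (Theorem 3.3).
4. If $M$ grows slowly with $n$, an explicit E-C2ST learner attains $B$ for every pair of laws on a standard Borel space (Corollary 3.4).

Sections 4 and 5 describe the hard alternatives and the learners. The proofs are in the appendices.

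## 2 Classifier Tests and Their Error Exponents

### 2.1 Notation

The sample space $\mathcal X$ is an uncountable standard Borel space, such as $\mathbb R^d$. The positive results also hold for countable $\mathcal X$. We fix a level $\alpha\in(0,1)$ and an integer $M\ge2$.

The pairs are divided into consecutive batches $\mathcal I^{(1)},\dots,\mathcal I^{(M)}$. Unless stated otherwise, their sizes $n_m$ are deterministic and $n_m/n\to t_m>0$. We call $t=(t_1,\dots,t_M)$ the *schedule*, and put
$$s_m=t_1+\dots+t_m,\qquad s_0=0,\qquad t^*=\max_m t_m .$$

For a pair $P=(P_0,P_1)$, the densities $p_0,p_1$ and all unmarked integrals refer to $\bar P=(P_0+P_1)/2$. We write $H$ for binary entropy in nats, $\sigma$ for the logistic function, and
$$b(\theta)=2\sqrt{\theta(1-\theta)},\qquad \theta*\varepsilon=\theta(1-\varepsilon)+\varepsilon(1-\theta).$$
Expanding gives
$$b(\theta*\varepsilon)^2=b(\theta)^2+4\varepsilon(1-\varepsilon)\bigl(1-b(\theta)^2\bigr).\tag{1}$$

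### 2.2 $M$-Split Score Tests

**Definition 2.1.** An *$M$-split score test* chooses, for each $m$, a measurable function $h_m:\mathcal X\to\mathbb R$. The choice may depend on $n$, the earlier batches and independent randomness. The test may reject only if at least one of the sums
$$T_m=\sum_{i\in\mathcal I^{(m)}}\bigl(h_m(X_i^1)-h_m(X_i^0)\bigr)$$
is strictly positive.

The experiments of Pandeva et al. use paired samples, for which the fitted null label probability is $1/2$. Given classifiers $\hat\eta_m:\mathcal X\to(0,1)$, with $\hat\eta_1=1/2$, E-C2ST therefore uses
$$E^{(m)}=\prod_{i\in\mathcal I^{(m)}}4\,\hat\eta_m(X_i^1)\bigl(1-\hat\eta_m(X_i^0)\bigr)\tag{2}$$
and rejects once $E^{(1)}\cdots E^{(m)}\ge1/\alpha$. Under the null, each factor in (2) has conditional mean $4q(1-q)\le1$, where $q=\int\hat\eta_m\,dP_0$ (Turner et al., 2024). Ville's inequality then gives level $\alpha$.

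Write $\hat\eta_m=\sigma(2h_m)$. Since $2\sigma(2z)=e^z/\cosh z$, we have $\log E^{(m)}\le T_m$. So E-C2ST is a score test, and this remains true when its classifier is mixed with the null prediction. One-sided tests that require held-out accuracy above $1/2$ (Lopez-Paz and Oquab, 2017) or a positive mean logit difference are further examples.

### 2.3 Error Exponents

Let $\beta_n(P)$ be the probability that the test does not reject. Its *exponent* per observation is
$$\operatorname{ex}(P)=\liminf_{n\to\infty}-\frac1{2n}\log\beta_n(P).$$

A test that knows $P$ has nothing to learn. We therefore reveal how noisy the classification problem is, but not which points belong to which class. The *noise profile* of $P$ is the law $\pi$, under $\bar P$, of the pointwise Bayes error $\frac12\min(p_0,p_1)\in[0,1/2]$. Let $\mathcal C(\pi)$ be the set of pairs with profile $\pi$, and define
$$\operatorname{ex}^*(t,\pi)=\sup\ \inf_{P\in\mathcal C(\pi)}\operatorname{ex}(P).$$
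The supremum is over sequences of level-$\alpha$ score tests with schedule $t$. The condition $\pi(\{0\})=0$ means that $P_0$ and $P_1$ are mutually absolutely continuous.

If labels are flipped with probability $\varepsilon$, the Bhattacharyya distance becomes
$$B_\varepsilon=-\log\int\sqrt{p_0p_1+\varepsilon(1-\varepsilon)(p_0-p_1)^2}=-\log\int b(\theta*\varepsilon)\,\pi(d\theta).$$
It depends only on the profile, and $B_0=B$.

## 3 Limits of $M$-Split Tests

### 3.1 Well-Separated Populations

Define
$$\Lambda(t)=\sum_{m=1}^M s_m\,H\!\left(\frac{t_m}{2s_m}\right)-\log2,\qquad a_0=1,\qquad a_m=a_{m-1}+\frac1{a_{m-1}} .$$

**Theorem 3.1 (Exact ceiling).** *Suppose that $\pi(\{0\})=0$.*

*(a) For every schedule $t$,*
$$\Lambda(t)-\log\bigl(1+Me^{-B}\bigr)\ \le\ \operatorname{ex}^*(t,\pi)\ \le\ \Lambda(t).$$
*One E-C2ST learner attains the left-hand bound for all pairs $P$ simultaneously.*

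*(b) The maximum of $\Lambda$ is $\log(a_M/2)$. The unique maximizing schedule satisfies*
$$\frac{s_{m-1}}{s_m}=\frac{a_{m-1}^2-1}{a_{m-1}^2+1},\qquad m=2,\dots,M.$$

*(c) Every $M$-split score test has $\inf_{P\in\mathcal C(\pi)}\operatorname{ex}(P)\le\log(a_M/2)$, even if each batch size is chosen after seeing the earlier batches.*

As the Bayes error tends to zero, $B\to\infty$ and the bounds in (a) meet. For $M=2$, the best worst-case decay is then a factor $4/5$ per observation, obtained by training on $3/5$ of the data. For $M=3$ the factor is $20/29$.

| $M$ | 2 | 3 | 4 | 5 |
|---|---|---|---|---|
| Ceiling, optimal schedule | 0.223 | 0.372 | 0.484 | 0.575 |
| Ceiling, equal batches | 0.216 | 0.363 | 0.476 | 0.567 |

The identity $a_m^2=a_{m-1}^2+2+a_{m-1}^{-2}$ gives $2M+2\le a_M^2\le2M+2+\frac12\log M$. Guaranteeing a large exponent $\gamma$ thus takes at least $(2-o(1))e^{2\gamma}$ batches.

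### 3.2 Close Populations

**Theorem 3.2 (The largest batch is lost).** *Fix a schedule $t$.*

*(a) For every score test and every pair with $B<\infty$,*
$$\min\{\operatorname{ex}(P_0,P_1),\operatorname{ex}(P_1,P_0)\}\le(1-t^*)B .$$

*(b) For every $\delta>0$ there are $L>0$ and an E-C2ST learner such that $\operatorname{ex}(P)\ge(1-t^*-\delta)B$ whenever $e^{-2L}\le p_1/p_0\le e^{2L}$ almost everywhere.*

Part (a) applies even if the learner knows both distributions and only lacks their order. In the weak-signal limit, equal batches are optimal and retain the fraction $1-1/M$ of $B$.

### 3.3 Arbitrary Signal Strength

**Theorem 3.3 (Splitting acts like label noise).** *Let $t_m=1/M$ for all $m$, and suppose that $\pi(\{0\})=0$. Then*
$$B_{1/(2M)}\ \le\ \operatorname{ex}^*(t,\pi)\ \le\ B_{1/(8M)} .$$
*One E-C2ST learner has $\operatorname{ex}(P)\ge B_{1/(2M)}$ for all pairs $P$ simultaneously.*

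For example, suppose that $C=\int(p_0-p_1)^2/\sqrt{p_0p_1}$ is finite and positive. Dominated convergence gives $B-B_\varepsilon\sim\varepsilon Ce^B/2$, so the unavoidable loss is of exact order $1/M$.

**Corollary 3.4 (Growing number of batches).** *Let $M=M_n\to\infty$ with $M_n\le n^{1/4}$, and let the batch sizes differ by at most one. Then the learner of Theorem 3.3 has $\operatorname{ex}(P)=B$ for every pair $P$.*

By Theorem 3.2(a), no score test with a fixed schedule has this property.

## 4 Hard Alternatives

The upper bounds in Theorems 3.1 and 3.3 come from one construction. An observation carries a noise level $\theta$ and $M$ coordinates in the cyclic group $\mathbb Z_K$. Coordinate $m$ equals a secret value $\omega_m$ with probability $r_m$ and is otherwise uniform on the remaining values. The label is the parity of the number of secrets hit, flipped with probability $\theta$.

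**Proposition 4.1.** *Suppose that $\pi(\{0\})=0$. Let $r_1,\dots,r_M:(0,1/2]\to[0,1/2]$ be measurable, with $r_1\equiv1/2$, and put*
$$F_m(\theta)=b\bigl(\theta*r_m(\theta)\bigr)\prod_{l>m}\bigl(1-r_l(\theta)\bigr).$$
*For every $\delta>0$ there is a finite set $\mathcal P\subset\mathcal C(\pi)$ such that every score test with schedule $t$ satisfies*
$$\limsup_{n\to\infty}-\frac1{2n}\log\max_{P\in\mathcal P}\beta_n(P)\le-\sum_{m=1}^Mt_m\log\int F_m\,d\pi+\delta .$$

Since $\mathcal P$ is finite, one fixed $P\in\mathcal P$ attains the maximum for infinitely many $n$. The same bound therefore holds for its exponent.

**Remark 4.2 (Intuition for $F_m$).** In the unlucky samples, secret $m$ first becomes visible in batch $m$, after the classifier for that batch has been fixed. The product in $F_m$ is the probability per observation of keeping the later secrets hidden. The new secret acts as extra label noise $r_m$, so making the current classifier fail costs only the factor $b(\theta*r_m)$. Releasing information in stages is an idea familiar from repeated games (Aumann and Maschler, 1995).

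## 5 Learners for E-C2ST

Fix nested finite partitions $\Pi_n$ of $\mathcal X$ that generate its $\sigma$-field and satisfy $|\Pi_n|\le\sqrt n$. Refining partitions are also used by Tusnády (1977) and Ramdas (2026). Our learners differ only in their bounded *links* $g_m:[0,1]\to\mathbb R$, where $g_1=0$.

**Algorithm 1.** For $m=1,\dots,M$:

1. In each cell of $\Pi_n$, compute the fraction $w$ of class 1 among the observations from earlier batches. Use $w=1/2$ if there are none.
2. On that cell, set $h_m=g_m(w)$ and $\hat\eta_m=\sigma(2h_m/\sqrt n)$.
3. Compute (2), and reject if $E^{(1)}\cdots E^{(m)}\ge1/\alpha$.

The factor $1/\sqrt n$ flattens the bets, in the spirit of Forré (2026). We analyze the algorithm with potentials, a standard method in online learning (Cesa-Bianchi and Lugosi, 2006).

**Proposition 5.1.** *Let $\mathcal K\subseteq[0,\infty)^2$ be a closed convex cone containing $(1,1)$. Let $\psi_0=0$, and let $\psi_1,\dots,\psi_M:\mathcal K\to[0,\infty)$ be continuous and homogeneous of degree one. Put*
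$$\kappa_m(w)=\inf_{p\in\mathcal K,\ p_0p_1>0}\frac{\psi_m(p)}{p_1^wp_0^{1-w}} .$$
*Suppose there are $\lambda_m>0$ such that, for all $m$, all $w\in[0,1]$ and all strictly positive $p\in\mathcal K$,*
$$\psi_m(p)\ge\lambda_m\bigl(p_1e^{-g_m(w)}+p_0e^{g_m(w)}\bigr)+\kappa_{m-1}(w)\,p_1^wp_0^{1-w}.\tag{3}$$
*Then, for every pair whose densities take values in $\mathcal K$, Algorithm 1 has*
$$\operatorname{ex}(P)\ge\sum_{m=1}^Mt_m\log\frac{\lambda_m}{t_m}-\log\Bigl(\frac12\int\psi_M(p_0,p_1)\Bigr).$$

For Theorem 3.1 we use a weighted majority vote:
$$g_m(w)=\pm\frac12\log\frac{1-r_m}{r_m},\qquad r_m=\frac{t_m}{2s_m},\tag{4}$$
with the plus sign when $w\ge1/2$. These are the same $r_m$ that define the hardest alternatives.

For Theorem 3.3 we use
$$g_m(w)=\operatorname{artanh}\frac{j\rho}{1+\sqrt{1+(j^2-1)\rho^2}},\qquad j=m-1,\quad\rho=2w-1.\tag{5}$$

## 6 Discussion

At any fixed $M$, better learners cannot close the gap between score tests and unrestricted tests over the classes $\mathcal C(\pi)$ considered here. More training rounds can close it. This gives a large-deviation counterpart to the gains from multiple batches reported by Pandeva et al.

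**Scope.** The results concern paired samples and a fixed alternative as $n\to\infty$. The ceiling is a worst-case statement, so a learner with structural knowledge of $P$ may exceed it. Definition 2.1 does not cover cross-validation, rank statistics or two-sided tests on learned features. Algorithm 1 uses the horizon $n$ and gives up linear growth of the log e-value in exchange for a small type II error.

**Intermediate signals.** We obtain exact constants in the weak-signal and vanishing-noise limits. Between them, the factor of four in Theorem 3.3 remains, and the exact value of $\operatorname{ex}^*(t,\pi)$ is open.

## A Proofs of the Upper Bounds on the Exponent

Let $A=\{T_1\le0,\dots,T_M\le0\}$. A score test does not reject on $A$. For laws $\mathbb Q\ll\mathbb P$ of the whole experiment and any event $A'$, we use the change of measure
$$\mathbb P(A')\ge e^{-2n\gamma}\Bigl[\mathbb Q(A')-\mathbb Q\Bigl(\log\frac{d\mathbb Q}{d\mathbb P}>2n\gamma\Bigr)\Bigr].\tag{6}$$

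### A.1 Proof of Proposition 4.1

Fix a large integer $K$. Replace each $r_m$ by $\max(r_m,1/K)$, and let $F_m^K$ be the resulting version of $F_m$. By dominated convergence,
$$Z_m:=\int_{\theta\ge1/K}F_m^K\,d\pi\ \longrightarrow\ \int F_m\,d\pi>0\qquad(K\to\infty).$$

**The alternatives.** By a Borel isomorphism, identify $\mathcal X$ with $(0,1/2]\times\mathbb Z_K^M$, with points $(\theta,\xi)$. Let $\nu_r$ put mass $r$ at $0\in\mathbb Z_K$ and mass $(1-r)/(K-1)$ at every other element. Let $\chi_m$ be the parity of the number of zeros among $\xi_1,\dots,\xi_m$, with $\chi_0=0$. Put $\ell_\theta(1)=\theta$ and $\ell_\theta(0)=1-\theta$. For $y\in\{0,1\}$, define
$$P_y(d\theta,\xi)=2\,\pi(d\theta)\,\ell_\theta(y\oplus\chi_M)\prod_{l=1}^M\nu_{r_l}(\xi_l).$$
Because $r_1=1/2$, the parity $\chi_M$ is uniform under the product of the $\nu_{r_l}$. Hence both $P_y$ are probability measures. The pointwise Bayes error is $\theta$, so the pair has profile $\pi$.

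For $\omega\in\mathbb Z_K^M$, a superscript $\omega$ denotes the image of a law under $\xi\mapsto\xi+\omega$. We take $\mathcal P=\{P^\omega:\omega\in\mathbb Z_K^M\}$.

**The unlucky samples.** Let $\pi_m(d\theta)=\mathbf 1\{\theta\ge1/K\}F_m^K(\theta)\,\pi(d\theta)/Z_m$, and define
$$Q_{m,y}(d\theta,\xi)=\pi_m(d\theta)\,\prod_{l<m}\nu_{r_l}(\xi_l)\cdot\frac{\nu_{r_m}(\xi_m)\,\ell_\theta(y\oplus\chi_m)}{\ell_{\theta*r_m}(y\oplus\chi_{m-1})}\cdot K^{-(M-m)} .$$
The fraction sums to one over $\xi_m$. So $Q_{m,y}$ is a probability measure, and it has two properties:

- **(i)** $Q_{m,y}^\omega$ depends only on $\omega_1,\dots,\omega_m$.
- **(ii)** The joint law of $\theta$ and all coordinates other than $\xi_m$ does not depend on $y$.

Under $\mathbb Q^\omega$, the pairs in batch $m$ are drawn independently from $Q_{m,0}^\omega\otimes Q_{m,1}^\omega$.

**Probability of $A$.** Draw $\omega$ uniformly and then sample from $\mathbb Q^\omega$. Condition on the test's randomness, the first $m-1$ batches and $\omega_1,\dots,\omega_{m-1}$. Then $h_m$ is fixed, and $\omega_m$ is still uniform by (i).

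We may generate batch $m$ by drawing points $\tilde X_i^y$ with $\omega_m=0$ and then adding $\omega_m$ to coordinate $m$. Let $T_m(k)$ be the score sum obtained when $\omega_m=k$. With $e_m$ the $m$th unit vector of $\mathbb Z_K^M$,
$$\sum_{k\in\mathbb Z_K}T_m(k)=\sum_{i\in\mathcal I^{(m)}}\bigl(\bar h(\tilde X_i^1)-\bar h(\tilde X_i^0)\bigr),\qquad\bar h(\theta,\xi)=\sum_{k\in\mathbb Z_K}h_m(\theta,\xi+ke_m).$$
The function $\bar h$ does not depend on $\xi_m$. By (ii), the right-hand side is symmetric about zero. With probability at least $1/2$, therefore, some $k$ has $T_m(k)\le0$.

Since $\omega_m$ is uniform and independent of the $\tilde X_i^y$, the conditional probability of $T_m\le0$ is at least $1/(2K)$. Multiplying over $m$ and averaging over $\omega$ shows that, for each $n$, some $\omega$ satisfies
$$\mathbb Q^\omega(A)\ge(2K)^{-M}.\tag{7}$$

**Cost of the change of measure.** On $\{\theta\ge1/K\}$,
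$$\frac{dQ_{m,y}}{dP_y}=\frac1{Z_m}\cdot\frac{b(\theta*r_m)}{2\ell_{\theta*r_m}(y\oplus\chi_{m-1})}\cdot\frac{\ell_\theta(y\oplus\chi_m)}{\ell_\theta(y\oplus\chi_M)}\cdot\prod_{l>m}\frac{1-r_l}{K\nu_{r_l}(\xi_l)} .$$
Its logarithm is bounded for fixed $K$. We treat the last three factors in turn.

- The logarithms of the second factor for $y=0$ and $y=1$ sum to zero. By (ii), so do their expectations.
- The third factor is at most $K$. It equals one unless some $\xi_l$ with $l>m$ is zero, which has probability at most $M/K$.
- The last factor is at most one, since $r_l\ge1/K$.

Consequently,
$$\frac12\sum_{y}\mathrm{KL}(Q_{m,y}\|P_y)\le-\log Z_m+\frac{M\log K}{K}.\tag{8}$$

Choose $K$ so that the right-hand side is at most $-\log\int F_m\,d\pi+\delta/2$ for every $m$. Under $\mathbb Q^\omega$, the log likelihood ratio against sampling from $P^\omega$ is a sum of independent bounded terms, and its law does not depend on $\omega$. Chebyshev's inequality shows that the subtracted probability in (6) tends to zero for $\gamma=-\sum_mt_m\log\int F_m\,d\pi+\delta$. Together with (7), this proves the proposition. ∎

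### A.2 Proof of Theorem 3.1: Upper Bound and Parts (b) and (c)

**Upper bound in (a).** Take $r_m=t_m/(2s_m)$, so that $r_1=1/2$. By (1) and the symmetry of $*$, we have $b(\theta*r_m)\ge b(r_m)$. Hence
$$-\sum_mt_m\log\int F_m\,d\pi\le-\log2-\sum_m\Bigl[\frac{t_m}2\log r_m+\Bigl(s_{m-1}+\frac{t_m}2\Bigr)\log(1-r_m)\Bigr].$$
The two coefficients in the bracket are $s_mr_m$ and $s_m(1-r_m)$. The right-hand side is therefore $\Lambda(t)$, and Proposition 4.1 applies.

**Part (b).** Let $W_M$ be the supremum of $\Lambda+\log2$ over schedules with $M$ batches, so that $W_1=\log2$. Write $r=t_M/2$ and rescale the first $M-1$ batches to total size one. This gives
$$W_M=\sup_{0<r<1/2}\bigl[H(r)+(1-2r)W_{M-1}\bigr]=\log\bigl(e^{W_{M-1}}+e^{-W_{M-1}}\bigr),$$
with unique maximizer $r=1/(1+e^{2W_{M-1}})$. By induction, $W_M=\log a_M$. The schedule follows from $s_{m-1}/s_m=1-2r_m$.

**Part (c).** Take $r_m=1/(1+a_{m-1}^2)$. Then $b(r_m)=2/a_m$ and $1-r_m=a_{m-1}/a_m$, so $F_m\ge2/a_M$ for every $m$.

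The proof of (7) is unchanged, because the size of batch $m$ is fixed under the conditioning used there. The batch to which a pair belongs is determined before that pair is drawn. By (8), for large $K$ each pair adds to the log likelihood ratio a bounded term with conditional mean at most $2\log(a_M/2)+\delta$.

After subtracting conditional means, these terms are martingale differences whose sum has variance $O(n)$, uniformly in $\omega$. Chebyshev's inequality and (6) now apply with $\gamma=\log(a_M/2)+\delta$. ∎

### A.3 Proof of Theorem 3.2(a)

Let $R$ have density $e^B\sqrt{p_0p_1}$, and put $z=\frac12\log(p_1/p_0)$ where $p_0p_1>0$. The function $z$ is $R$-integrable because $\sqrt{p_0p_1}\,|z|\le(p_0+p_1)/2$. Under $R\otimes R$,
$$\log\frac{d(R\otimes R)}{d(P_0\otimes P_1)}(x,x')=2B+z(x)-z(x')\tag{9}$$
has mean $2B$. The same holds with $P_0$ and $P_1$ exchanged.

Choose one of the two orders of $(P_0,P_1)$ by a fair coin. Draw one batch with $t_m=t^*$ from the chosen pair, and all other batches from $R\otimes R$. Given the earlier batches and the test's randomness, each $T_m$ is symmetric about zero. For the exceptional batch, this holds because the coin is independent of the past.

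So $A$ has probability at least $2^{-M}$ for at least one outcome of the coin. By (9) and the law of large numbers, (6) applies with any $\gamma>(1-t^*)B$. One of the two outcomes occurs for infinitely many $n$, which proves the claim. ∎

Drawing every batch from $R\otimes R$ and applying (6) to the event of non-rejection recovers the classical bound $\operatorname{ex}(P)\le B$ for all level-$\alpha$ tests.

### A.4 Proof of the Upper Bound in Theorem 3.3

Fix $\theta$ and put $x=(1-b(\theta)^2)/b(\theta)^2$. By (1),
$$\frac{\prod_mF_m(\theta)^2}{b(\theta)^{2M}}=\prod_{m=1}^M\bigl(1+4r_m(1-r_m)x\bigr)(1-r_m)^{2m-2}.\tag{10}$$
The first factor is $1+x$. For $m\ge2$, choose $r_m=1/(2m)$ if $1+2x/m\ge e$, and $r_m=0$ otherwise. Since $(1-\frac1{2m})^{2m-1}\ge1/e$, the logarithm of (10) is at least
$$\Phi(x)=\log(1+x)+\sum_{m=2}^M\log^+\frac{1+2x/m}{e}.$$

We claim that $\Phi(x)\ge M\log\bigl(1+\frac{x}{2M}\bigr)$. For $x\le2$ this follows from $\log(1+x)\ge x/2$.

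For $x\ge2$, let $k=\min\{M,\lfloor2x/(e-1)\rfloor\}\ge2$. Except at finitely many points,
$$\Phi'(x)=\frac1{1+x}+\sum_{m=2}^k\frac2{m+2x}\ge\frac{2k}{k+2x}.$$
If $k=M$, this is at least $M/(2M+x)$. If $k<M$, then $k\ge\lfloor x\rfloor\ge2x/3$, so it is at least $1/2\ge M/(2M+x)$. Integrating from $2$ proves the claim.

By (1), the claim gives $\prod_mF_m(\theta)^{1/M}\ge b\bigl(\theta*\frac1{8M}\bigr)$. Hölder's inequality yields
$$\prod_m\Bigl(\int F_m\,d\pi\Bigr)^{1/M}\ge\int\prod_mF_m^{1/M}\,d\pi\ge e^{-B_{1/(8M)}} .$$
Proposition 4.1 completes the proof. ∎

## B Proofs of the Guarantees for E-C2ST

### B.1 Proof of Proposition 5.1

We use the log-sum inequality $\sum_ix_i\log(x_i/y_i)\ge(\sum_ix_i)\log(\sum_ix_i/\sum_iy_i)$, in which terms with $x_i=0$ are zero.

**One cell.** Let $u_m$ and $v_m$ count the class 1 and class 0 observations of batch $m$ in a fixed cell. Let $U_m,V_m$ be the cumulative counts, and $S_m=U_m+V_m$. With $h_l$ the score on this cell, put
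$$R_m=\sum_{l\le m}\Bigl[u_l\log\frac{u_l}{\lambda_l}+v_l\log\frac{v_l}{\lambda_l}+h_l(u_l-v_l)\Bigr].$$
We show by induction that, for all strictly positive $p\in\mathcal K$,
$$R_m-U_m\log p_1-V_m\log p_0\ge S_m\log\frac{S_m}{\psi_m(p)}.\tag{11}$$

The case $m=0$ is trivial. Let $w$ be the fraction used in round $m$, so that $U_{m-1}=wS_{m-1}$. Optimizing the induction hypothesis over $p$ gives
$$R_{m-1}\ge S_{m-1}\log\frac{S_{m-1}}{\kappa_{m-1}(w)}.$$
The left-hand side of (11) is therefore at least
$$S_{m-1}\log\frac{S_{m-1}}{\kappa_{m-1}(w)p_1^wp_0^{1-w}}+u_m\log\frac{u_m}{\lambda_mp_1e^{-h_m}}+v_m\log\frac{v_m}{\lambda_mp_0e^{h_m}} .$$
The log-sum inequality and (3) give (11). By continuity, (11) extends to boundary points $p$ whenever each vanishing coordinate has count zero.

**All cells.** Apply (11) with $m=M$ in each cell $C$, taking $p=(P_0(C),P_1(C))\in\mathcal K$. Define
$$T=\sum_mT_m,\qquad\Psi_n=\sum_{C\in\Pi_n}\psi_M\bigl(P_0(C),P_1(C)\bigr),$$
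$$J=\sum_{m,C}\Bigl[u_m(C)\log\frac{u_m(C)}{n_mP_1(C)}+v_m(C)\log\frac{v_m(C)}{n_mP_0(C)}\Bigr].$$
Summing over cells and using the log-sum inequality again gives, almost surely,
$$J+T\ge\sum_m2n_m\log\frac{\lambda_mn}{n_m}-2n\log\frac{\Psi_n}2.\tag{12}$$

**The error probability.** Let $g_{\max}=\max_m\sup|g_m|$. Since $\log\cosh z\le z^2/2$,
$$\log\prod_mE^{(m)}\ge T/\sqrt n-g_{\max}^2 .$$
Non-rejection thus implies $T\le\sqrt n\,(\log(1/\alpha)+g_{\max}^2)$.

Both $J$ and $T$ are functions of the array of counts. There are at most $(n+1)^{2M|\Pi_n|}$ arrays. By the method of types, each has probability at most $e^{-J}$ (Cover and Thomas, 2006, Section 11.1). With (12), we obtain
$$-\frac{\log\beta_n(P)}{2n}\ge\sum_m\frac{n_m}n\log\frac{\lambda_mn}{n_m}-\log\frac{\Psi_n}2-\frac{M|\Pi_n|\log(n+1)}n-\frac{\log(1/\alpha)+g_{\max}^2}{2\sqrt n}.\tag{13}$$

By homogeneity, $\Psi_n$ is the integral of $\psi_M$ evaluated at the conditional expectation of $(p_0,p_1)$ given $\Pi_n$. The densities are bounded by two, so martingale convergence gives $\Psi_n\to\int\psi_M(p_0,p_1)$. Let $n\to\infty$ in (13). ∎

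### B.2 Proof of the Lower Bound in Theorem 3.1(a)

Use the links (4) and $\mathcal K=[0,\infty)^2$. Put
$$z_m=\frac{r_m}{1-r_m},\qquad c_m=\prod_{l>m}(1-z_l),\qquad\lambda_m=c_m\sqrt{z_m},\qquad\psi_m(p)=c_m(p_0+p_1)+2m\sqrt{p_0p_1}.$$
Then $0=c_0<c_1<\dots<c_M=1$.

By symmetry, it suffices to verify (3) for $w\ge1/2$. The first term on its right-hand side is then $(c_m-c_{m-1})p_1+c_mp_0$.

- If $p_1\ge p_0$, bound the last term by $\psi_{m-1}(p)$. The total is at most $c_m(p_0+p_1)+c_{m-1}p_0+(2m-2)\sqrt{p_0p_1}\le\psi_m(p)$.
- If $p_1<p_0$, use $p_1^wp_0^{1-w}\le\sqrt{p_0p_1}$ and $\kappa_{m-1}(w)\le\psi_{m-1}(1,1)\le2m$. The total is again at most $\psi_m(p)$.

We have $\frac12\int\psi_M=1+Me^{-B}$. It remains to evaluate the sum in Proposition 5.1. With $\bar s_m=s_{m-1}+t_m/2$, we have $z_m=t_m/(2\bar s_m)$ and $1-z_m=s_{m-1}/\bar s_m$. Therefore
$$\begin{aligned}\sum_mt_m\log\frac{\lambda_m}{t_m}&=\sum_m\Bigl[\frac{t_m}2\log z_m+s_{m-1}\log(1-z_m)-t_m\log t_m\Bigr]\\&=\sum_m\Bigl[s_{m-1}\log s_{m-1}-\bar s_m\log\bar s_m-\frac{t_m}2\log\frac{t_m}2\Bigr]-\log2 .\end{aligned}$$
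Since $s_0=0$ and $s_M=1$, we may replace $s_{m-1}\log s_{m-1}$ by $s_m\log s_m$ in the sum. Each bracket then equals $s_mH(r_m)$, so the total is $\Lambda(t)$. ∎

### B.3 Proof of Theorem 3.2(b)

We may assume $\delta<1-t^*$. Put $c=t^*+\delta/2$. Choose $L\in(0,1/2]$ so small that
$$\frac{2cL^2}{t_1}\le1,\qquad t^*\Bigl(\frac12+\frac{L^2}3\Bigr)+\frac{c^2L^2}{t_1}\le\frac c2,\qquad\log\cosh L\le\delta .$$
Write $z=\frac12\log(p_1/p_0)$, and let $\mathcal K$ be the closed cone on which $|z|\le L$. For $m\ge1$, take
$$\lambda_m=t_m,\qquad\psi_m(p)=2\sqrt{p_0p_1}\,G_m(z),\qquad G_m(z)=s_m+cz^2/2 .$$
For $|d|\le2L$ we have $\cosh d\le1+(\frac12+\frac{L^2}3)d^2$. This gives $t_1\cosh z\le G_1(z)$, which is (3) for $m=1$.

For $m\ge2$, let $\rho=2w-1$, and let $g_m(w)=z_0$ minimize $G_{m-1}(z)e^{-\rho z}$ on $[-L,L]$. With $d=z-z_0$, condition (3) reads
$$G_m(z)\ge t_m\cosh d+G_{m-1}(z_0)e^{\rho d}.\tag{14}$$
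First-order optimality of $z_0$ gives $\rho d\le v$, where $v=cz_0d/G_{m-1}(z_0)$ satisfies $|v|\le1$. Using $e^v\le1+v+v^2$ and $G_{m-1}\ge t_1$, the right-hand side of (14) is at most
$$t_m+G_{m-1}(z_0)+cz_0d+\Bigl[t^*\Bigl(\frac12+\frac{L^2}3\Bigr)+\frac{c^2L^2}{t_1}\Bigr]d^2 .$$
The left-hand side equals $t_m+G_{m-1}(z_0)+cz_0d+cd^2/2$, so (14) holds.

Finally, $z^2/2\le\cosh z-1$ and $\int\sqrt{p_0p_1}\cosh z=1$. The latter also gives $B\le\log\cosh L\le\delta$. Proposition 5.1 yields
$$\operatorname{ex}(P)\ge-\log\bigl(1-(1-c)(1-e^{-B})\bigr)\ge(1-c)(1-B/2)B\ge(1-t^*-\delta)B.\qquad∎$$

### B.4 Proof of the Lower Bound in Theorem 3.3

Use the links (5), $\mathcal K=[0,\infty)^2$, $\lambda_m=1$, and
$$\psi_m(p)=\sqrt{\bigl((2m-1)p_1+p_0\bigr)\bigl((2m-1)p_0+p_1\bigr)}\qquad(m\ge1).$$
Since $\frac1{2M}\int\psi_M=e^{-B_{1/(2M)}}$, it suffices to verify (3). For $m=1$ it is an equality.

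Let $m\ge2$, $j=m-1$ and $N=2m-1$. By symmetry and homogeneity, assume $w\ge1/2$ and $p=(1,x)$. Put
$$U(x)=Nx+1,\qquad V(x)=N+x,\qquad r=e^{g_m(w)} .$$
We must show that
$$\sqrt{U(x)V(x)}\ge x/r+r+\kappa_{m-1}(w)\,x^w.\tag{15}$$

**The case $w=1$.** Here $r=\sqrt N$, and letting $x\to\infty$ in the definition of $\kappa_{m-1}$ gives $\kappa_{m-1}(1)\le\sqrt{N-2}$. Now (15) follows from $\sqrt{N-2}+1/\sqrt N\le\sqrt N$ and $U(x)V(x)\ge N(x+1)^2$.

**A reference point for $1/2\le w<1$.** Let $\tau=\tanh g_m(w)$, so that $r^2=(1+\tau)/(1-\tau)$. Equation (5) gives $0\le\tau<j/(j+1)$ and
$$2w-1=\frac{2j\tau}{j^2-(j^2-1)\tau^2}.$$
Define
$$x_0=\frac{j+(j+1)\tau}{j-(j+1)\tau},\qquad k_0=\frac{1+(N-2)r^2}{2r},\qquad k_1=\frac{N-2+r^2}{2r}.$$
Substitution shows that $r^2=U(x_0)/V(x_0)$ and
$$\frac{k_1x_0}{k_0}=\frac{j-(j-1)\tau}{j+(j-1)\tau}\cdot\frac{j+(j+1)\tau}{j-(j+1)\tau}=\frac w{1-w}.\tag{16}$$

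**Bounding the last term of (15).** By the AM–GM inequality,
$$\kappa_{m-1}(w)\,x_0^w\le\psi_{m-1}(1,x_0)\le\frac12\Bigl(\frac{(N-2)x_0+1}r+r(N-2+x_0)\Bigr)=k_0+k_1x_0 .$$
Put $y=x/x_0$. Because $w\ge1/2$, weighted AM–GM gives
$$y^w\le(2-2w)\sqrt y+(2w-1)y=(1-w)+wy-(1-w)(1-\sqrt y)^2 .$$
Multiplying these two bounds and using (16),
$$\kappa_{m-1}(w)\,x^w\le k_0+k_1x-k_0(1-\sqrt y)^2 .$$
Moreover,
$$k_0+k_1x+\frac xr+r=\frac12\Bigl(\frac{U(x)}r+rV(x)\Bigr)=\sqrt{U(x)V(x)}+\frac{\bigl(\sqrt{U(x)}-r\sqrt{V(x)}\bigr)^2}{2r}.$$
So (15) follows once we show that
$$\bigl(\sqrt{U(x)}-r\sqrt{V(x)}\bigr)^2\le2rk_0\,(1-\sqrt y)^2.\tag{17}$$

**Proof of (17).** The complex numbers $\zeta(x)=\sqrt{Nx}+\mathrm i$ and $\phi(x)=\sqrt x+\mathrm i\sqrt N$ have moduli $\sqrt{U(x)}$ and $\sqrt{V(x)}$. They satisfy
$$\zeta(x)\phi(x_0)-\zeta(x_0)\phi(x)=\mathrm i\,(N-1)\bigl(\sqrt x-\sqrt{x_0}\bigr).$$
Apply the reverse triangle inequality, divide by $|\phi(x_0)|$ and square. This gives
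$$\bigl(\sqrt{U(x)}-r\sqrt{V(x)}\bigr)^2\le\frac{(N-1)^2x_0}{N+x_0}\,(1-\sqrt y)^2 .$$
On the other hand,
$$2rk_0=1+(N-2)\frac{Nx_0+1}{N+x_0}=\frac{(N-1)^2x_0+2N-2}{N+x_0}.$$
This proves (17), and hence the theorem. ∎

### B.5 Proof of Corollary 3.4

Apply the finite-sample bound (13) with the choices of Section B.4. Here $g_{\max}=\frac12\log(2M-1)$ and $M|\Pi_n|\le n^{3/4}$, so the last two terms tend to zero.

Since $n_m\le n/M+1$, the first term is at least $\log M-\log(1+M/n)$. On bounded sets, $\psi_M(p)/(2M)$ converges uniformly to $\sqrt{p_0p_1}$. Martingale convergence therefore gives $\Psi_n/(2M)\to e^{-B}$.

Thus $\operatorname{ex}(P)\ge B$, including when $B=\infty$. The reverse inequality is the classical bound noted at the end of Section A.3. ∎
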